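\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Perp}{\mathit{Perp}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{Sharp boundedness of t-SNE for point clouds on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the size of the planar t-SNE embedding of $n$ points sampled from a compact manifold. If the perplexity $\Perp$ is at least $C\log n\log\log n$, then the loss has a global minimizer, and every trajectory of the gradient flow, or of gradient descent with momentum and a small learning rate, is bounded. On a connected manifold of dimension at least two, every trajectory eventually stays in a disk of radius $Cn/\Perp$, and this order is optimal. The earlier theorem of Jeong and Wu requires a perplexity proportional to $n$ and gives a radius of at least $\exp(cn^2\log n)$; in that regime our radius is a constant. The upper bounds come from a deterministic theorem on affinity matrices, for which the threshold $\log n\log\log n$ is also optimal.
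\end{abstract}

\section{Introduction}

The t-distributed stochastic neighbor embedding (t-SNE) \cite{MH} draws a data set $x_1,\dots,x_n\in\R^d$ in the plane by running gradient descent on a Kullback--Leibler (KL) divergence. Much of its theory concerns clustered data and the early exaggeration phase \cite{AHK,LS,CM}, or the limit of many samples \cite{AF,MP,CHMP}. A more basic difficulty is that the loss is not coercive: it has a finite limit when a configuration of distinct points is dilated to infinity. Hence neither the boundedness of the iterates nor the existence of a minimizer is automatic.

Jeong and Wu \cite{JW} proved that the gradient flow is bounded and that a minimizer exists when the data are sampled from a manifold and $\Perp=\zeta(n-1)$ with $\zeta\in(0,1)$ fixed. Their bound on the eventual radius depends on the initial configuration and is at least $\exp(cn^2\log n)$. Weinkove \cite{W} showed that for arbitrary positive affinities the diameter grows at most like $t^{1/4}$, and gave examples with three and four points where it does grow. For perplexity proportional to $n$, Auffinger and Fletcher \cite{AF} showed that minimizers have a compactly supported weak limit along a subsequence. Li and Mossel \cite{LM} confined global minimizers to a small disk when the affinities are almost uniform, and Bergam, Snoeck and Verma \cite{BSV} bounded the distance of one outlier in a critical point in terms of the diameter of the other points. Haridas and Murray \cite{HM} state a time-uniform moment bound as a conjecture for a general family of t-SNE energies, and cite \cite{JW} as the known case.

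We ask: \textit{how small may the perplexity be, and how large can the embedding really become?}

\begin{Thm}[Main theorem 1, rough statement]
Suppose that the data are sampled from a connected compact manifold of dimension at least two and that $\Perp\ge C\log n\log\log n$. From any initial configuration, the embedded points stay bounded and eventually remain in a disk of radius $Cn/\Perp$. This holds for the gradient flow and for gradient descent with momentum.
\end{Thm}

\begin{Thm}[Main theorem 2, rough statement]
Under the same conditions the KL divergence attains its infimum, and each of its critical points fits in a disk of radius $Cn/\Perp$.
\end{Thm}

For curves and for disconnected manifolds the same statements hold with larger radii, which still depend on $n$ only through $n/\Perp$. Thus for $\Perp=\zeta(n-1)$ the radius depends neither on $n$ nor on the initialization. We use only two properties of the affinities: an upper bound $p_{ij}\le1/(nK)$, with $K$ comparable to $\Perp$, and a lower bound on cuts.

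\begin{Thm}[Main theorem 3, rough statement]
For data sampled from a manifold, some critical point has diameter at least $cn/\Perp-1$. Moreover, there are positive affinities with $K=c\log n\log\log n$ for which the gradient flow has an unbounded trajectory.
\end{Thm}

The affinities in the last example are constructed directly, so we do not settle the case of manifold data at fixed perplexity. Also, our learning rates are of order one, which is smaller than is customary in practice.

The proof starts, as in \cite{JW}, from the derivative of the loss under dilation. The estimate of this derivative in \cite{JW} would give qualitative boundedness for $K\ge C\log^2n$. A rearrangement argument reaches the exact threshold and also bounds the normalizing constant of the planar affinities from below. The main new step is the radius. We cover the embedded points by disjoint disks and test the gradient against the motion that dilates the centers while translating each disk rigidly. Every pair separated by the cover keeps at least half of its attraction under this test. We then grow the disks until attraction exceeds repulsion. The geometric tools for this are borrowed: Cartan's grouping of disks \cite{Ca}, and the ball growth of Jerrard \cite{J} and Sandier \cite{S} from Ginzburg--Landau theory.

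Section 2 recalls the algorithm and Section 3 states the assumptions. Section 4 derives the two properties of the affinities from the perplexity, and Section 5 collects facts on the dynamics. Section 6 proves the first two main theorems and Section 7 proves the third.

We write $B_r(x)$ for the closed Euclidean ball. Logarithms are natural, and a sum over pairs runs over ordered pairs $i\neq j$. The positive constants $c,C$ may change from line to line, and $a\sim b$ means $cb\le a\le Cb$. Constants may depend on the sampling measure in statements about sampled data, and are absolute otherwise. We always assume $n\ge16$.

\section{t-SNE algorithm}

The affinities of the data are
\[
p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{l\ne i}\exp(-\|x_i-x_l\|^2/2\sigma_i^2)},
\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},
\]
where the bandwidth $\sigma_i$ solves $-\sum_{j\neq i}p_{j|i}\log p_{j|i}=\log\Perp$. More generally, an \emph{affinity matrix} is any symmetric probability $P=(p_{ij})$ on ordered pairs $i\ne j$. Zero entries are allowed.

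For a configuration $Y=(y_1,\dots,y_n)\in(\R^2)^n$ put $\|Y\|^2=\sum_i\|y_i\|^2$ and
\[
d_{ij}=\|y_i-y_j\|,\qquad w_{ij}=\frac1{1+d_{ij}^2},\qquad Z=\sum w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z .
\]
The loss is the KL divergence
\begin{equation}\label{eq:cost}
\cost(Y)=\sum p_{ij}\log\frac{p_{ij}}{q_{ij}}
=\sum p_{ij}\log p_{ij}+\sum p_{ij}\log(1+d_{ij}^2)+\log Z\ge0 .
\end{equation}
We consider the gradient flow
\begin{equation}\label{eq:flow}
\frac{d}{dt}Y_t=-\nabla\cost(Y_t)
\end{equation}
and the iteration with learning rate $\eta$ and momentum $\alpha$,
\begin{equation}\label{eq:iter}
Y_{t+1}=Y_t-\eta\nabla\cost(Y_t)+\alpha(Y_t-Y_{t-1}),\qquad Y_{-1}=Y_0 .
\end{equation}
In \eqref{eq:iter} we always take $0\le\alpha<1$ and $0<\eta\le(1-\alpha)/7$. In statements about the flow we set $\alpha=0$. We write $\cost_0=\cost(Y_0)$.

\section{Conditions for analysis}\label{sec:cond}

The sampling model is that of \cite{JW}. Let $\M\subset\R^d$ be a compact $C^2$ submanifold of dimension $m\ge1$, whose boundary is empty or Lipschitz. The points $x_i$ are independent with law $\mu$, whose density with respect to the volume of $\M$ is bounded above and below by positive constants.

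We use two standard facts. First, $\mu(B_r(x))\sim\min(r,1)^m$ for $x\in\M$ and $r>0$. Second, if $\M$ is connected, the Sobolev--Poincar\'e inequality
\begin{equation}\label{eq:sob}
\|u\|_{L^{m/(m-1)}(\mu)}\le C\int\|\nabla u\|\,d\mu
\end{equation}
holds for Lipschitz functions $u$ that vanish on a set of measure at least $1/2$. For $m=1$ the norm is that of $L^\infty$. See \cite{Ma} for Lipschitz domains; the case of $\M$ follows by using finitely many overlapping charts.

\begin{Lem}\label{lem:sample}
Let $\rho=(C\log n/n)^{1/m}$ with $C$ large. For large $n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:sample}
\#\{j\neq i:x_j\in B_r(x)\}\sim n\min(r,1)^m
\quad\text{for all $i$, all $x\in\M$ and all $r\ge\rho$.}
\end{equation}
\end{Lem}

\begin{proof}
Consider the balls centered on a $\rho/2$-net of $\M$ with radii $2^l\rho/2$, $l\geq0$, up to the first radius exceeding the diameter of $\M$. There are at most $n^2$ of them. By the Chernoff bound, with probability at least $1-n^{-2}$ the number of samples in each is within a factor $2$ of its mean, which is a large multiple of $\log n$ or more. Every ball in \eqref{eq:sample} lies, within $\M$, between two such balls of comparable measure.
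\end{proof}

The following definition contains all that Section 6 needs to know about the data.

\begin{Def}
Let $1\le K\le n$, $0<\gamma\le1$ and $0<\theta\le1/2$. Put
\[
N=n/K,\qquad \psi(x)=\min(x,x^\theta).
\]
An affinity matrix is \emph{$(K,\gamma,\theta)$-regular} if
\begin{align}
p_{ij}&\le\frac1{nK}&&\text{for all }i\ne j,\label{eq:A1}\\
\sum_{i\in S,\,j\notin S}p_{ij}&\ge\frac\gamma N\,\psi(|S|/K)&&\text{whenever }|S|\le n/2.\label{eq:A2}
\end{align}
\end{Def}

Condition \eqref{eq:A2} holds for some $\gamma>0$ exactly when the graph of positive entries of $P$ is connected.

\section{Perplexity}

In this section we assume \eqref{eq:sample} and $C\log n\le\Perp<n-1$ with $C$ large. Write $k=\Perp$ and $h=(k/n)^{1/m}\ge\rho$. The first lemma identifies $h$ as the length scale of the affinities. Precise asymptotics of the bandwidths inside a Euclidean domain are given in \cite{MP}.

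\begin{Lem}\label{lem:band}
The bandwidths are well defined, and
\[
\frac ck\,e^{-C\|x_i-x_j\|^2/h^2}\le p_{j|i}\le\frac Ck,
\qquad \sum_{j\ne i}p_{j|i}\|x_i-x_j\|^2\le Ch^2 .
\]
\end{Lem}

\begin{proof}
Fix $i$ and $\sigma\ge\rho$. Let $t_j=\|x_i-x_j\|^2/2\sigma^2$ and $Z_i(\sigma)=\sum_{j\neq i}e^{-t_j}$. Summing \eqref{eq:sample} over dyadic shells gives $Z_i(\sigma)\sim n\min(\sigma,1)^m$. As $te^{-t}\le e^{-t/2}$,
\begin{equation}\label{eq:mom}
\sum_{j\neq i}t_je^{-t_j}\le Z_i(\sqrt2\sigma)\le CZ_i(\sigma).
\end{equation}
The entropy at bandwidth $\sigma$ is $H=\log Z_i+Z_i^{-1}\sum_{j\neq i}t_je^{-t_j}$, so $e^H\sim Z_i$. In particular $e^H<k$ at $\sigma=\rho$. The entropy increases strictly to $\log(n-1)$ as $\sigma\to\infty$ \cite[Section 4]{JW}, so $\sigma_i$ exists, is unique and exceeds $\rho$. Therefore $Z_i(\sigma_i)\sim k$ and $\min(\sigma_i,1)\sim h$, which gives the pointwise bounds. By \eqref{eq:mom} and the boundedness of $\M$, the second moment is at most $C\min(\sigma_i,1)^2$.
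\end{proof}

\begin{Prop}\label{prop:regular}
The matrix $P$ is $(K,\gamma,\theta)$-regular with $K=ck$ and
\begin{enumerate}
\item[(i)] $\gamma=c$ and $\theta=1/2$, if $\M$ is connected and $m\ge2$;
\item[(ii)] $\gamma=c$ and $\theta=1/(2+\log N)$, if $\M$ is connected and $m=1$;
\item[(iii)] $\gamma=ce^{-C/h^2}$ and $\theta=1/2$, for any $\M$.
\end{enumerate}
\end{Prop}

\begin{proof}
The upper bound in Lemma \ref{lem:band} gives \eqref{eq:A1}. The lower bound shows that the sum in \eqref{eq:A2} is at least $ce^{-C/h^2}|S|/n$, which proves (iii).

Now let $\M$ be connected and $0<|S|\le n/2$. Let $e(S)$ be the number of pairs $i\in S$, $j\notin S$ with $\|x_i-x_j\|\le4h$, and put $I=e(S)/(nk)$. By Lemma \ref{lem:band}, the sum in \eqref{eq:A2} is at least $cI$. With $\chi(t)=\min(1,(2-t)_+)$, define on $\M$
\[
f(x)=\frac{\sum_{j\in S}\chi(\|x-x_j\|/h)}{\sum_{j=1}^n\chi(\|x-x_j\|/h)} .
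\]
The denominator is comparable to $k$. Hence $\int f\,d\mu$ and $\int(1-f)\,d\mu$ are both at least $c|S|/n$. Let $n_1(x)$ and $n_2(x)$ count the samples in $B_{2h}(x)$ with index in $S$ and outside $S$. The quotient rule gives $f(1-f)+h\|\nabla f\|\le Cn_1n_2/k^2$ almost everywhere. Since $\int n_1n_2\,d\mu\le Ch^me(S)$, we obtain
\[
\int\big(f(1-f)+h\|\nabla f\|\big)\,d\mu\le CI .
\]
Replacing $f$ by $1-f$ if necessary, assume $\mu(f\le1/2)\ge1/2$. Because $f\le4f(1-f)+\one_{\{f>3/4\}}$, either $I\ge c|S|/n$ or $\mu(f>3/4)\ge c|S|/n$. In the second case \eqref{eq:sob}, applied to $(f-1/2)_+$, gives $I\ge ch(|S|/n)^{1-1/m}$. In both cases
\[
I\ge\frac cN\min(x,x^{1-1/m}),\qquad x=|S|/K .
\]
This proves (i). It also proves (ii), where $x^\theta\le N^\theta\le e$.
\end{proof}

\section{Gradient descent}

Differentiating \eqref{eq:cost} in a direction $V=(v_1,\dots,v_n)$ gives
\begin{equation}\label{eq:first}
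\langle\nabla\cost(Y),V\rangle=2\sum(p_{ij}-q_{ij})w_{ij}\langle y_i-y_j,v_i-v_j\rangle .
\end{equation}
This vanishes for translations, so both dynamics preserve the center of mass. We call $Y$ \emph{centered} if $\sum_iy_i=0$, and we take $Y_0$ centered. Since $w_{ij}d_{ij}^2=1-w_{ij}$, the choice $V=Y$ gives the dilation identity used in \cite{JW,W}:
\begin{equation}\label{eq:dil}
\langle\nabla\cost(Y),Y\rangle=2\sum(q_{ij}-p_{ij})w_{ij}.
\end{equation}
The gradient is smooth and bounded, so the flow exists for all time. Along it the loss is nonincreasing and $\int_0^\infty\|\nabla\cost(Y_t)\|^2dt\le\cost_0$. For the iteration we use the usual energy estimate for the heavy ball method; see \cite{ZK}.

\begin{Lem}\label{lem:descent}
Let $Y_t$ solve \eqref{eq:iter}. Put $\Delta_t=Y_t-Y_{t-1}$ and $\lambda=\eta/(1-\alpha)\le1/7$. Then
\[
\sum_{t\ge0}\|\Delta_t\|^2\le2\lambda\cost_0,\qquad
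\lambda\sum_{t\ge0}\|\nabla\cost(Y_t)\|^2\le\frac{8\cost_0}{(1-\alpha)^2}.
\]
\end{Lem}

\begin{proof}
Let $\ell_{ij}=\log(1+d_{ij}^2)$, and let primes denote derivatives in the direction $V$. Then
\begin{equation}\label{eq:second}
\cost''=\sum(p_{ij}-q_{ij})\ell_{ij}''+\mathrm{Var}_q(\ell').
\end{equation}
With $v=v_i-v_j$ we have $|\ell_{ij}'|\le\|v\|$ and $-\|v\|^2/4\le\ell_{ij}''\le2\|v\|^2$. As $\|v\|^2\le2\|V\|^2$, it follows that $\cost''\le7\|V\|^2$. Taylor's formula and the relation $\eta\nabla\cost(Y_t)=\alpha\Delta_t-\Delta_{t+1}$ yield
\[
\cost(Y_{t+1})+\frac\alpha{2\eta}\|\Delta_{t+1}\|^2
\le\cost(Y_t)+\frac\alpha{2\eta}\|\Delta_t\|^2-\Big(\frac1\lambda-\frac72\Big)\|\Delta_{t+1}\|^2 .
\]
Summation gives the first bound. The same relation gives $\eta^2\sum_t\|\nabla\cost(Y_t)\|^2\le4\sum_t\|\Delta_t\|^2$, and hence the second.
\end{proof}

\section{Boundedness of $\{y_i\}$ and existence of a minimizer}

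In this section $P$ is a $(K,\gamma,\theta)$-regular affinity matrix with
\begin{equation}\label{eq:A3}
K\ge C_*\log n\log\log n ,
\end{equation}
where the absolute constant $C_*$ is fixed in Lemma \ref{lem:Z}. We put $a=\theta/4\le1/8$.

\subsection{Information from dilations}

Call $Y$ \emph{balanced} if $\sum q_{ij}w_{ij}\le2\sum p_{ij}w_{ij}$. At any other configuration the flow decreases $\|Y\|$, by \eqref{eq:dil}. At a balanced configuration we show that $Z$ is large, which makes the repulsion weak.

\begin{Lem}\label{lem:Z}
Let $Y$ be balanced, $E=\sum w_{ij}^2$ and $\beta=E/(nK)$. If $C_*$ is large enough, then
\[
\frac{nK}Z\le C\log(e+1/\beta)\qquad\text{and}\qquad\frac{nK}Z\le C\log(eN).
\]
\end{Lem}

\begin{proof}
Let $\nu(r)$ count the pairs $(i,j)$ with $d_{ij}\le r$, including those with $i=j$. Tile the plane by squares $Q$ of diameter $s$, containing $n_Q$ points each. For $r\ge s$, each square is within distance $r$ of at most $C(r/s)^2$ squares. Since $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$,
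\[
\nu(r)\le C(r/s)^2\sum_Qn_Q^2\le C(r/s)^2\nu(s).
\]
Let $J=\max(E,n)$ and take $s=(J/E)^{1/4}\ge1$. Then $\nu(s)\le n+(1+s^2)^2E\le5J$. So for $r\ge s$, at most $Cr^2\sqrt{EJ}$ pairs have $w_{ij}\ge r^{-2}$. For $r<s$ the number of such pairs is at most $r^4E\le r^2\sqrt{EJ}$. Thus the $l$-th largest $w_{ij}$ is at most $C\sqrt{EJ}/l$. It is also at most $\sqrt{E/l}$. Using the latter bound for $l\le J$ and the former for $l>J$, we see that the $T$ largest values sum to at most $C\sqrt{EJ}\log(e+T/J)$. Take $T=n(n-1)$, and then $T=\lceil nK\rceil$ together with \eqref{eq:A1}:
\begin{equation}\label{eq:rearr}
Z\le C\sqrt{EJ}\log\Big(e+\frac{n^2}J\Big),\qquad
\sum p_{ij}w_{ij}\le\frac{C\sqrt{EJ}}{nK}\log\Big(e+\frac{nK}J\Big).
\end{equation}

Balance means $E\le2Z\sum p_{ij}w_{ij}$. If $E\le n$, then $J=n$, and \eqref{eq:rearr} gives $K/\log(e+K)\le C\log n$. This contradicts \eqref{eq:A3} for large $C_*$. Hence $J=E$, and balance together with the second part of \eqref{eq:rearr} gives the first claim.

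Multiplying the first claim by the first part of \eqref{eq:rearr}, we get
\[
1\le C\beta\log(e+1/\beta)\log(e+N/\beta).
\]
For $\beta\le1$ the right side is at most $C\beta^{1/2}N^{1/4}$. So $\beta\ge cN^{-1/2}$, and the second claim follows from the first.
\end{proof}

\begin{Lem}\label{lem:pairs}
Let $Y$ be balanced, let $\xi>0$, and let $\Pi$ be a set of pairs with $\sum_\Pi w_{ij}^{1-a}\le\xi nK$. Then
\[
\sum_\Pi(p_{ij}w_{ij}+q_{ij})\le C\xi\big(a^{-1}+\log(e+1/\xi)\big).
\]
\end{Lem}

\begin{proof}
We have $\sum_\Pi w_{ij}\le\xi nK$, so $\sum_\Pi p_{ij}w_{ij}\le\xi$. If $\beta\ge\xi$, Lemma \ref{lem:Z} finishes the proof. If $\beta<\xi$, H\"older's inequality gives $\sum_\Pi w_{ij}\le(\xi nK)^{1/(1+a)}E^{a/(1+a)}$, and Lemma \ref{lem:Z} gives
\[
\sum_\Pi q_{ij}\le C\xi(\beta/\xi)^{a/(1+a)}\big(\log(e+1/\xi)+\log(\xi/\beta)\big).
\]
It remains to use $t^{a/(1+a)}\log(1/t)\le2/a$ for $0<t<1$.
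\end{proof}

\subsection{Information from covers by disks}

A \emph{cover} $\B$ of $Y$ is a family of pairwise disjoint closed disks that together contain all the $y_i$, each disk containing at least one. Radius zero is allowed. For $B\in\B$, let $r_B$ be its radius and $|B|$ the number of indices $i$ with $y_i\in B$. Put
\[
r(\B)=\sum_{B\in\B}r_B,\qquad \Phi(\B)=\sum_{B\in\B,\ |B|\le n/2}\psi(|B|/K).
\]
Let $v_i$ be the center of the disk containing $y_i$, and let $V_\B=(v_1,\dots,v_n)$. Let $\cut(\B)$ be the set of pairs lying in different disks. For such a pair define
\[
g_{ij}=\langle y_i-y_j,v_i-v_j\rangle/d_{ij}^2 .
\]
We call $\B$ \emph{contracting} if $\langle\nabla\cost(Y),V_\B\rangle\ge\gamma/(2n)$.

\begin{Lem}\label{lem:test}
If $y_i\in B$ and $y_j\in B'\neq B$, then
\begin{equation}\label{eq:g}
\frac12\le g_{ij}\le1+\frac{r_B+r_{B'}}{d_{ij}} .
\end{equation}
If $\B$ is not contracting, then
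\begin{equation}\label{eq:test}
\frac\gamma{2N}\Phi(\B)\le\sum_{\cut(\B)}\big(p_{ij}w_{ij}+2q_{ij}(1-w_{ij})g_{ij}\big).
\end{equation}
\end{Lem}

\begin{proof}
Put $y=y_i-y_j$ and $v=v_i-v_j$. The disks are disjoint, so $\|y-v\|\le r_B+r_{B'}\le\|v\|$. Hence $2\langle y,v\rangle=\|y\|^2+\|v\|^2-\|y-v\|^2\ge\|y\|^2$. Also $\langle y,v\rangle\le\|y\|^2+\|y\|\|y-v\|$. This is \eqref{eq:g}.

By \eqref{eq:first}, $\langle\nabla\cost,V_\B\rangle=2\sum_{\cut(\B)}(p_{ij}-q_{ij})(1-w_{ij})g_{ij}$. By \eqref{eq:A2}, $\sum_{\cut(\B)}p_{ij}\ge\gamma\Phi(\B)/N$. As $2g_{ij}\ge1$, the right side of \eqref{eq:test} is therefore at least $\gamma\Phi(\B)/N-\langle\nabla\cost,V_\B\rangle$. If $\B$ has two or more disks, then $\Phi(\B)\ge1/K$, so $\gamma/(2n)\le\gamma\Phi(\B)/(2N)$ and \eqref{eq:test} follows. If $\B$ has one disk, both sides vanish.
\end{proof}

The next lemma makes the right side of \eqref{eq:test} small at a controlled cost in radius.

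\begin{Lem}\label{lem:grow}
Let $Y$ be balanced, and let $\varepsilon,\delta\in(0,1]$ and $\Lambda\ge1$. For every cover $\B$ with $\Phi(\B)\le\varepsilon N$ there is a cover $\B'$ such that
\begin{gather}
r(\B')\le(1+3\delta)r(\B)+3\Lambda N(\varepsilon^a+N^{-a}),\label{eq:grow1}\\
\sum_{\cut(\B')}(p_{ij}w_{ij}+2q_{ij}g_{ij})\le\frac{C\varepsilon}{\delta\Lambda}\big(a^{-1}+\log(e+\Lambda/\varepsilon)\big),\label{eq:grow2}
\end{gather}
where $g_{ij}$ is computed from $\B'$.
\end{Lem}

\begin{proof}
The function $\varphi(x)=\min(x,x^{1-a})$ is increasing and subadditive. Give each $B\in\B$ the \emph{speed}
\[
G_B=\delta r_B+\Lambda\varphi(|B|/K).
\]
We have $\varphi(x)\le x^{1-a}\psi(x)^a$, and at most one disk has $|B|>n/2$. So H\"older's inequality gives
\begin{equation}\label{eq:speed}
\sum_{B\in\B}G_B\le\delta r(\B)+\Lambda N^{1-a}(\Phi(\B)^a+1)\le\delta r(\B)+\Lambda N(\varepsilon^a+N^{-a}).
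\end{equation}
Two intersecting disks are contained in a disk whose radius is the sum of their radii. To \emph{merge} them is to replace them by such a disk.

\emph{Step 1: grouping.} Partition $\B$ into groups, and assign to each group a closed disk that contains its members and has radius $\sum(r_B+G_B)$, summed over the group. The partition into singletons allows this. Choose such an arrangement with the fewest groups, and let $\mathcal D_0$ be its family of disks. These disks are disjoint, since otherwise we could merge two. Thus $\mathcal D_0$ is a cover. Moreover,
\begin{equation}\label{eq:cartan}
\sum_{D\in\mathcal D_0,\ D\subset B_r(y)}r_D\le r\qquad\text{for all $y$ and $r$.}
\end{equation}
Indeed, if this failed, the sum would have at least two terms, and we could unite those groups in one disk centered at $y$. Let the speed $G_D$ be the sum of the speeds in the group of $D$. Then $\Lambda\varphi(|D|/K)\le G_D\le r_D$.

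\emph{Step 2: growth.} Starting from $\mathcal D_0$, let each radius increase at the speed of its disk, with the center fixed. Whenever disks touch, merge them, adding their speeds, until the family is disjoint again. There are finitely many merges, and we obtain covers $\mathcal D_t$ for $0\le t\le2$. A disk of $\mathcal D_t$ has speed $\sum G_B$ and radius $\sum(r_B+(1+t)G_B)$, summed over the disks of $\B$ inside it. Its radius is thus at most $4/\delta$ times its speed. By \eqref{eq:speed}, every $\mathcal D_t$ satisfies \eqref{eq:grow1}.

Let $G_i(t)$ be the speed of the disk containing $y_i$ at time $t$. It is nondecreasing, and that disk contains the disk of radius $\int_0^tG_i$ about $y_i$. Hence
\begin{equation}\label{eq:gap}
\int_0^t(G_i+G_j)\le d_{ij}\qquad\text{for }(i,j)\in\cut(\mathcal D_t).
\end{equation}
The sets $\cut(\mathcal D_t)$ decrease with $t$. Put $\Pi=\cut(\mathcal D_1)$. By \eqref{eq:g}, a pair cut at time $t$ has $g_{ij}(t)\le1+4(G_i(t)+G_j(t))/(\delta d_{ij})$. By \eqref{eq:gap}, the integral of $g_{ij}(t)$ over the times in $[1,2]$ at which the pair is cut is at most $5/\delta$. So for some $t\in[1,2]$, the cover $\B'=\mathcal D_t$ satisfies
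\begin{equation}\label{eq:avg}
\sum_{\cut(\B')}(p_{ij}w_{ij}+2q_{ij}g_{ij})\le\frac{10}\delta\sum_\Pi(p_{ij}w_{ij}+q_{ij}).
\end{equation}

\emph{Step 3: counting the pairs in $\Pi$.} Fix $i$ and $r>0$. Let $\nu_i(r)$ count the indices $j$ with $(i,j)\in\Pi$ and $d_{ij}\le r$, and consider the disks of $\mathcal D_0$ that contain these $y_j$. Each has speed at most $r$, by \eqref{eq:gap}. Those of radius at most $r$ lie in $B_{3r}(y_i)$, so their speeds sum to at most $3r$ by \eqref{eq:cartan}. Each of the others contains a disk of radius $r$ inside $B_{3r}(y_i)$, so by area there are at most nine of them. Subadditivity gives $\Lambda\varphi(\nu_i(r)/K)\le12r$, and hence
\[
\nu_i(r)\le C(K/\Lambda)(1+r)^{1/(1-a)} .
\]
Let $B\in\B$ contain $y_i$. By \eqref{eq:gap}, $d_{ij}\ge G_B$ whenever $(i,j)\in\Pi$. Since $w_{ij}\le2(1+d_{ij})^{-2}$, a sum over dyadic ranges of $1+d_{ij}$ gives
\[
\sum_{j:(i,j)\in\Pi}w_{ij}^{1-a}\le\frac{CK}\Lambda(1+G_B)^{-\kappa},
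\qquad\kappa=2(1-a)-\frac1{1-a}\ge\frac12 .
\]
With $x=|B|/K$ we have $x(1+G_B)^{-\kappa}\le\psi(x)$. This is clear for $x\le1$. For $x>1$ it follows from $G_B\ge x^{1-a}$ and $1-\kappa(1-a)=4a-2a^2\le\theta$. Finally, $\Pi$ is symmetric, and each of its pairs has an end in a disk $B\in\B$ with $|B|\le n/2$. Therefore
\[
\sum_\Pi w_{ij}^{1-a}\le CK^2\Phi(\B)/\Lambda\le CnK\varepsilon/\Lambda .
\]
Lemma \ref{lem:pairs} and \eqref{eq:avg} now give \eqref{eq:grow2}.
\end{proof}

\begin{Prop}\label{prop:cover}
Let $R_0=C\gamma^{-2}\theta^{-3}N$ with $C$ large. Every balanced configuration either lies in a disk of radius $R_0$ or has a contracting cover with $r(\B)\le R_0$.
\end{Prop}

\begin{proof}
Put
\[
\Phi_*=\frac{c_1\gamma}{\log(eN)},\qquad L=C_1\gamma^{-3/2}a^{-2},\qquad R_1=C_2\gamma^{-2}a^{-3}N,\qquad R_0=3R_1 .
\]
The absolute constants $c_1\le1/4$, $C_1$ and $C_2$ are chosen in this order, the first small and the others large. The constants $C$ below do not depend on them. Suppose that no cover with $r(\B)\le R_0$ is contracting.

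\emph{Step 1: one disk holds almost all the points.} For $l\geq 0$ let
\[
\varepsilon_l=2^{-l},\qquad\delta_l=a2^{-al/4},\qquad\Lambda_l=L2^{al/2},
\]
and let $l_*$ be the least $l$ with $\varepsilon_lN\le\Phi_*$. We construct covers $\B_0,\dots,\B_{l_*}$ with $\Phi(\B_l)\le\varepsilon_lN$. Let $\B_0$ consist of disks of radius zero. Given $\B_l$ with $l<l_*$, obtain $\B_{l+1}$ from Lemma \ref{lem:grow} with parameters $\varepsilon_l,\delta_l,\Lambda_l$.

We have $\sum_j\delta_j\le C$, and $2^l\le N/\Phi_*\le N^2/(c_1\gamma)$. Iterating \eqref{eq:grow1} gives
\[
r(\B_{l+1})\le CLN\sum_{j=0}^l\big(2^{-aj/2}+2^{aj/2}N^{-a}\big)\le\frac{CLN}{a\sqrt{c_1\gamma}}\le R_1
\]
for large $C_2$. So $\B_{l+1}$ is not contracting. By \eqref{eq:test}, \eqref{eq:grow2} and $l2^{-al/4}\le C/a$,
\[
\frac{\Phi(\B_{l+1})}{\varepsilon_lN}\le\frac{C2^{-al/4}}{\gamma aL}\big(a^{-1}+\log L+l\big)
\le\frac{C\sqrt\gamma}{C_1}(1+a\log L)\le\frac{C\log C_1}{C_1}.
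\]
This is at most $1/2$ for large $C_1$, which completes the induction.

Since $\Phi(\B_{l_*})\le\Phi_*\le1/4$ and $\psi(x)=x$ on $[0,1]$, the disks of $\B_{l_*}$ with at most $n/2$ points hold at most $K\Phi_*\le n/4$ points in total. All other points lie in a single disk. After a translation, the set $T=\{j:\|y_j\|>R_1\}$ therefore has at most $K\Phi_*$ elements.

\emph{Step 2: the remaining points.} As $\int_\R(1+t^2)^{-3/2}dt=2$, there is $s\in[2R_1,3R_1]$ with
\begin{equation}\label{eq:s}
s\sum_{j\in T}\big(1+(s-\|y_j\|)^2\big)^{-3/2}\le6|T| .
\end{equation}
Let $O=\{i:\|y_i\|>s\}\subset T$. It suffices to show that $O$ is empty. Let $\B$ consist of $B_s(0)$ and disks of radius zero at the points outside it. Then $\B$ is not contracting, and $\Phi(\B)=|O|/K$.

Fix $i\in O$ and let $(i,j)\in\cut(\B)$. If $j\in O$, then $g_{ij}=1$. Otherwise $d_{ij}\ge s-\|y_j\|\ge0$, and \eqref{eq:g} gives $(1-w_{ij})g_{ij}\le1+sw_{ij}^{1/2}$. Using \eqref{eq:s} for $j\in T$, and $d_{ij}\ge R_1$ for $j\notin T$, we find
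\[
\sum_{j:(i,j)\in\cut(\B)}w_{ij}\big(1+(1-w_{ij})g_{ij}\big)\le8|T|+5n/R_1^2 .
\]
Every cut pair has an end in $O$. Hence \eqref{eq:test}, \eqref{eq:A1} and the second bound of Lemma \ref{lem:Z} give
\[
\frac{\gamma|O|}{2n}\le\frac{C|O|}n\log(eN)\Big(\Phi_*+\frac N{R_1^2}\Big)\le C(c_1+C_2^{-2})\frac{\gamma|O|}n .
\]
For small $c_1$ and large $C_2$ this forces $|O|=0$.
\end{proof}

From now on let
\begin{equation}\label{eq:R}
R=2R_0=C\gamma^{-2}\theta^{-3}\frac nK,\qquad b=\frac{n^2R^2}\gamma ,
\end{equation}
and let $\Omega$ be the compact set of centered configurations with $\max_i\|y_i\|\le R$.

\begin{Cor}\label{cor:key}
Every centered $Y\notin\Omega$ satisfies
\[
\langle\nabla\cost(Y),Y\rangle+b\|\nabla\cost(Y)\|^2\ge\min\Big(\frac\gamma{4n},\frac1{1+2\|Y\|^2}\Big).
\]
\end{Cor}

\begin{proof}
If $Y$ is not balanced, \eqref{eq:dil} gives $\langle\nabla\cost,Y\rangle\ge\sum q_{ij}w_{ij}\ge(1+2\|Y\|^2)^{-1}$. Suppose that $Y$ is balanced. Any disk containing all the $y_i$ contains the origin, so its radius exceeds $R_0$. Proposition \ref{prop:cover} thus provides a contracting cover, and $\|Y-V_\B\|\le\sqrt nR$. Hence
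\[
\langle\nabla\cost,Y\rangle\ge\frac\gamma{2n}-\sqrt nR\|\nabla\cost\|\ge\frac\gamma{4n}-b\|\nabla\cost\|^2 .\qedhere
\]
\end{proof}

\subsection{The first main theorem: boundedness of $\{y_i\}$}

\begin{Thm}\label{thm:general}
Let $P$ be $(K,\gamma,\theta)$-regular with $K\ge C_*\log n\log\log n$, and let $R$ be given by \eqref{eq:R}. Let $Y_t=(y_i(t))_{i=1}^n$ solve \eqref{eq:flow} or \eqref{eq:iter} from any centered $Y_0$. Then
\begin{equation}\label{eq:alltime}
\sup_{t\ge0}\|Y_t\|\le\|Y_0\|+\sqrt nR+\frac{7nR}{1-\alpha}\sqrt{\cost_0/\gamma},
\end{equation}
and there is a finite time $\tau$ such that
\begin{equation}\label{eq:eventual}
\|y_i(t)\|\le R\qquad\text{for all $i$ and all $t\ge\tau$.}
\end{equation}
\end{Thm}

\begin{proof}
Along the flow, Corollary \ref{cor:key} shows that $\|Y_t\|^2+2b\,\cost(Y_t)$ decreases while $Y_t\notin\Omega$. When $Y_t\in\Omega$, this quantity is at most $nR^2+2b\,\cost_0$. So $\|Y_t\|^2\le\max(\|Y_0\|^2,nR^2)+2b\,\cost_0$, which implies \eqref{eq:alltime}.

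For the iteration, keep the notation of Lemma \ref{lem:descent} and use the standard auxiliary sequence $U_t=Y_t+\alpha\Delta_t/(1-\alpha)$; see \cite{GFJ}. It satisfies $U_0=Y_0$ and
\[
U_{t+1}=U_t-\lambda\nabla\cost(Y_t)=Y_t+\Delta_{t+1}/(1-\alpha).
\]
Note that $\|\Delta_t\|\le\sqrt{\cost_0}$. If $Y_t\in\Omega$, then $\|U_{t+1}\|\le\sqrt nR+\sqrt{\cost_0}/(1-\alpha)$. If $Y_t\notin\Omega$, Corollary \ref{cor:key} gives
\[
\|U_{t+1}\|^2-\|U_t\|^2\le2\lambda(b+\lambda)\|\nabla\cost(Y_t)\|^2+\frac{\|\Delta_t\|^2}{(1-\alpha)^2}.
\]
By Lemma \ref{lem:descent} and $b\ge1$, the right sides sum to at most $19b\,\cost_0/(1-\alpha)^2$. Sum from the last visit to $\Omega$, or from time zero if there has been none. Since $\|Y_t-U_t\|\le\sqrt{\cost_0}/(1-\alpha)$ and $2+\sqrt{19}<7$, we obtain \eqref{eq:alltime}.

In both cases $\nabla\cost(Y_t)\to0$. For the iteration this follows from Lemma \ref{lem:descent}. For the flow, $\|\nabla\cost(Y_t)\|^2$ is integrable, and it is Lipschitz in $t$ because the trajectory is bounded. So along the trajectory the left side in Corollary \ref{cor:key} tends to zero, while the right side stays above a positive constant. Hence $Y_t\in\Omega$ for all large $t$.
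\end{proof}

\begin{Thm}\label{thm:manifold}
Let the data be sampled as in Section \ref{sec:cond}. There are constants $C$ and $n_0$, depending only on $\mu$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-2}$. Whenever
\[
C\log n\log\log n\le\Perp<n-1,
\]
every centered solution of \eqref{eq:flow} or \eqref{eq:iter} is bounded and satisfies \eqref{eq:eventual} with
\[
R\le\begin{cases}
C\,n/\Perp&\text{if $\M$ is connected and $m\ge2$,}\\
C\,(n/\Perp)\log^3(en/\Perp)&\text{if $\M$ is connected and $m=1$,}\\
\exp\big(C(n/\Perp)^{2/m}\big)&\text{for any $\M$.}
\end{cases}
\]
In particular, for $\Perp=\zeta(n-1)$ the radius is bounded in terms of $\mu$ and $\zeta$ alone.
\end{Thm}

\begin{proof}
On the event of Lemma \ref{lem:sample}, insert the parameters of Proposition \ref{prop:regular} into Theorem \ref{thm:general}.
\end{proof}

\subsection{The second main theorem: existence of a minimizer}

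\begin{Thm}\label{thm:min}
Under the assumptions of Theorem \ref{thm:general}, and hence on the event of Theorem \ref{thm:manifold}, the loss has a global minimizer. Every centered critical point satisfies $\max_i\|y_i\|\le R$.
\end{Thm}

\begin{proof}
The flow carries each centered configuration into $\Omega$ without increasing the loss. So the infimum of $\cost$ equals its minimum over the compact set $\Omega$. A centered critical point is a constant trajectory, and therefore lies in $\Omega$.
\end{proof}

\section{The third main theorem: sharpness}

\subsection{The radius}

A critical point is a constant solution of both \eqref{eq:flow} and \eqref{eq:iter}. The next result therefore shows that the order $n/\Perp$ in Theorems \ref{thm:manifold} and \ref{thm:min} cannot be lowered.

\begin{Thm}\label{thm:lower}
On the event of Theorem \ref{thm:manifold}, and for each perplexity allowed there, the loss has a critical point of diameter at least $cn/\Perp-1$.
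\end{Thm}

\begin{proof}
Again let $k=\Perp$ and $h=(k/n)^{1/m}$. We first build a collinear configuration with $\cost\le C$, using randomly shifted dyadic cubes as in \cite{A}. Let $l_1$ be the least integer with $2^{l_1}h\ge1$. For $0\le l<l_1$, take the nested grids of cubes of side $2^lh$ in $\R^d$, all shifted by one vector chosen uniformly from $[0,2^{l_1}h)^d$. Order the samples so that those in any one cube are consecutive, and put $y_i=(\mathrm{rank}(i)/k,0)$.

Let $l_{ij}$ be the number of these grids that separate $x_i$ from $x_j$. By \eqref{eq:sample}, a cube of level $l$ contains at most $C2^{lm}k$ samples; also $n\le2^{l_1m}k$. Hence $d_{ij}\le C2^{ml_{ij}}$. Level $l$ separates the pair with probability at most $\sqrt d\,\|x_i-x_j\|/(2^lh)$, so $\mathbb E\,l_{ij}\le C\|x_i-x_j\|/h$. By Lemma \ref{lem:band}, some shift gives $\sum p_{ij}\log(1+d_{ij}^2)\le C$. Moreover,
\[
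Z\le2n\sum_{l\ge1}\frac1{1+l^2/k^2}\le\pi nk,\qquad\sum p_{ij}\log p_{ij}\le\log\frac C{nk}.
\]
Thus $\cost\le C$ by \eqref{eq:cost}.

Center this configuration and run the flow. It stays on the line and is bounded, so it has a limit point $Y$, which is a collinear critical point with $\cost(Y)\le C$. The matrix $P$ is the average of $(p_{j|i}/n)$ and its transpose, each of entropy $\log(nk)$. So $P$ has entropy at most $\log(2nk)$, and \eqref{eq:cost} gives $Z\le Cnk$ at $Y$. If $Y$ has diameter $D$, split its convex hull into at most $D+1$ intervals of length at most one. By the Cauchy--Schwarz inequality, $2Z\ge n^2/(D+1)-n$. Therefore $D+1\ge cn/k$.
\end{proof}

\subsection{The threshold}

A positive matrix satisfies \eqref{eq:A2} for some $\gamma>0$. Hence the next result shows that in \eqref{eq:A3} only the constant can be improved.

\begin{Thm}\label{thm:threshold}
There is $c>0$ such that, for every large perfect square $n$, some affinity matrix with
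\[
0<p_{ij}\le\frac1{nK},\qquad K=c\log n\log\log n,
\]
has an unbounded gradient flow trajectory.
\end{Thm}

\begin{proof}
Let $n=L^2$, and let $z_1,\dots,z_n$ be the points of the grid $\{1,\dots,L\}^2$. Put $r_{ij}=\|z_i-z_j\|$, $\pi^0_{ij}=r_{ij}^{-2}$ and $A=C_3/\log\log n$, where $C_3$ is a large constant. We construct symmetric weights $0\le\pi_{ij}\le2A$ such that
\begin{equation}\label{eq:stress}
\sum_{j\neq i}(\pi_{ij}-\pi^0_{ij})\frac{z_j-z_i}{r_{ij}^2}=0\quad\text{for all }i,
\qquad\sum\frac{\pi_{ij}-\pi^0_{ij}}{r_{ij}^2}>0 .
\end{equation}
These conditions will make the grid an expanding equilibrium at infinity.

\emph{Step 1: preliminary weights.} Let $\ell_1=(\log L)^{1/5}$, $\ell_2=\exp\sqrt{\log L}$ and $Q=[L/4,3L/4]^2$. Define
\[
\pi^1_{ij}=r_{ij}^{-2}\one_{\{r_{ij}>\ell_2\}}+A\one_{\{r_{ij}\le\ell_1,\ z_i,z_j\in Q\}} .
\]
Then $\sum\pi^1_{ij}r_{ij}^{-2}\ge cnA\log\ell_1\ge cC_3n$, whereas $\sum r_{ij}^{-4}\le Cn$. For large $C_3$, the inequality in \eqref{eq:stress} thus holds for every $\pi\ge\pi^1$.

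Put $\omega(z_i,z_j)=(\pi^0_{ij}-\pi^1_{ij})/r_{ij}^2$. Fix a row $y$, and define the \emph{load} of $\omega$ on it by
\[
T(x)=\sum_{x_1\le x<x_2}(x_2-x_1)\sum_{y'}\omega\big((x_1,y),(x_2,y')\big),\qquad x=0,\dots,L .
\]
The inner sum is symmetric in $x_1,x_2$. Consequently, for $z_i=(x,y)$, the horizontal component of $\sum_{j\neq i}\omega(z_i,z_j)(z_j-z_i)$ equals $T(x)-T(x-1)$.

Write $T=T_1-T_2$, where $T_1$ is the load of $r_{ij}^{-4}\one_{\{r_{ij}\le\ell_2\}}$. The function $T_1$ is a nonnegative combination of the functions $\min(l,x,L-x)$ with $1\le l\le\ell_2$. So it rises, is constant on $[\ell_2,L-\ell_2]$, and then falls. Its maximum is the sum of $l^2/(l^2+(y'-y)^2)^2$ over $l\geq1$ and $1\le y'\le L$ with $l^2+(y'-y)^2\le\ell_2^2$, which is comparable to $\log\ell_2=\sqrt{\log L}$. In the same way $T_2$ rises and then falls. It vanishes outside $[L/4,3L/4]$, and $0\le T_2\le CA\ell_1^2=o(\sqrt{\log L})$.

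Hence $0\le T\le C\sqrt{\log L}$, and each nonempty set $\{T>t\}$ with $t\ge0$ consists of one or two intervals of at least $L/5$ integers. It follows that $T$ is a nonnegative combination of indicators of intervals $\{x_-\le x<x_+\}$, with $1\le x_-<x_+\le L$ and $x_+-x_-\ge L/5$, whose coefficients sum to at most $C\sqrt{\log L}$.

\emph{Step 2: cancelling the load.} Fix one such interval. Choose an integer $1\le l\le L^{1/4}$ with probability proportional to $1/l$. Walk along the row from $x_-$ to $x_+$ in $\lfloor(x_+-x_-)/l\rfloor$ steps. All have length $l$, except for one uniformly chosen step, which absorbs the remainder and has length in $[l,2l)$. Give each pair in the row the weight
\[
r_{ij}\cdot\mathbb P\big(\{z_i,z_j\}\text{ is a step of the walk}\big).
\]
The walk crosses each gap between $x_-$ and $x_+$ exactly once. So these weights, divided by $r_{ij}^2$, have as their load the indicator of the interval. A pair can be an ordinary step only if $l=r_{ij}$, which contributes at most $C/\log L$ to its weight. The exceptional step has at least $cL^{3/4}$ equally likely positions, so it contributes at most $CL^{-1/2}$.

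Add these weights to $\pi^1$, with the coefficients from Step 1. Do so for every row, and in the same way for every column. Weights along columns do not affect horizontal components, and weights along rows do not affect vertical ones. The result $\pi$ therefore satisfies \eqref{eq:stress}. For large $L$,
\[
\pi_{ij}\le A+\ell_2^{-2}+C/\sqrt{\log L}\le2A .
\]

\emph{Step 3: the affinities.} Take the inner product of the $i$-th equation in \eqref{eq:stress} with $z_i$ and sum over $i$. This gives $\sum\pi_{ij}=\sum\pi^0_{ij}=:Z_0$, and $Z_0\sim n\log n$. For $0<\vartheta<A$, the matrix
\[
P=\big((1-\vartheta)\pi+\vartheta\pi^0\big)/Z_0
\]
is thus an affinity matrix with $0<p_{ij}\le3A/Z_0\le1/(nK)$.

\emph{Step 4: the trajectory.} Write a nonzero centered configuration as $Y=U/\sqrt s$ with $\|U\|=1$ and $s>0$. Up to an additive constant, the loss is
\[
F(U,s)=\sum p_{ij}\log\big(s+\|u_i-u_j\|^2\big)+\log\sum\big(s+\|u_i-u_j\|^2\big)^{-1}.
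\]
Regard $U$ as a point of the Riemannian manifold of centered unit configurations modulo rotations of the plane. Let $U_*$ be the centered and normalized grid. The function $F$ is smooth near $(U_*,0)$, also for negative $s$. By \eqref{eq:stress}, $\nabla_UF(U_*,0)=0$ and $\partial_sF(U_*,0)>0$.

The Hessian of $F(\cdot,0)$ at $U_*$ is an affine function of $\vartheta$. At $\vartheta=1$, the computation of \eqref{eq:second} identifies it with the variance of $2\langle u_i-u_j,v_i-v_j\rangle/\|u_i-u_j\|^2$ under $\pi^0/Z_0$. The grid is not collinear, so this variance vanishes only if $V$ is an infinitesimal similarity. The determinant of the Hessian on the quotient is therefore a nonzero polynomial in $\vartheta$. Choose $\vartheta\in(0,A)$ at which it does not vanish.

In these coordinates the flow is $\dot U=-s\nabla_UF$, $\dot s=-4s^3\partial_sF$. For $s>0$ it has the same oriented orbits as
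\[
U'=-\nabla_UF,\qquad s'=-4s^2\partial_sF .
\]
The linearization of this system at the equilibrium $(U_*,0)$ has a simple eigenvalue $0$, whose eigenvector has nonzero $s$-component. All other eigenvalues are real and nonzero. By the center manifold theorem \cite{Ke}, there is a locally invariant $C^1$ curve through $(U_*,0)$ tangent to that eigenvector. The curve is parametrized by $s$, and on it $s'=-(4\partial_sF(U_*,0)+o(1))s^2$. An orbit starting on it with small $s>0$ thus has $s\to0$. Along the corresponding trajectory of \eqref{eq:flow}, $\|Y_t\|=s^{-1/2}\to\infty$.
\end{proof}

Two questions remain. The critical points in Theorem \ref{thm:lower} are collinear, so a smaller radius may hold for almost every initial configuration. Also, Theorem \ref{thm:threshold} shows that boundedness for manifold data at fixed perplexity, if true, depends on more than \eqref{eq:A1} and the connectedness of the affinity graph.

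\begin{thebibliography}{CHMP26}

\bibitem[AF23]{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.

\bibitem[AHK18]{AHK} S. Arora, W. Hu and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, Conference on Learning Theory, 2018.

\bibitem[Aro98]{A} S. Arora, \emph{Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J. ACM 45 (1998).

\bibitem[BSV26]{BSV} N. Bergam, S. Snoeck and N. Verma, \emph{t-SNE exaggerates clusters, provably}, ICLR 2026, arXiv:2510.07746.

\bibitem[Car28]{Ca} H. Cartan, \emph{Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications}, Ann. Sci. \'Ecole Norm. Sup. 45 (1928).

\bibitem[CHMP26]{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.

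\bibitem[CM22]{CM} T. T. Cai and R. Ma, \emph{Theoretical foundations of t-SNE for visualizing high-dimensional clustered data}, J. Mach. Learn. Res. 23 (2022).

\bibitem[GFJ15]{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, European Control Conference, 2015.

\bibitem[HM26]{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.

\bibitem[Jer99]{J} R. L. Jerrard, \emph{Lower bounds for generalized Ginzburg--Landau functionals}, SIAM J. Math. Anal. 30 (1999).

\bibitem[JW24]{JW} S. Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.

\bibitem[Kel67]{Ke} A. Kelley, \emph{The stable, center-stable, center, center-unstable, unstable manifolds}, J. Differential Equations 3 (1967).

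\bibitem[LM26]{LM} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.

\bibitem[LS19]{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. 1 (2019).

\bibitem[Maz11]{Ma} V. Maz'ya, \emph{Sobolev spaces}, 2nd ed., Springer, 2011.

\bibitem[MH08]{MH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008).

\bibitem[MP24]{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.

\bibitem[San98]{S} E. Sandier, \emph{Lower bounds for the energy of unit vector fields and applications}, J. Funct. Anal. 152 (1998).

\bibitem[Wei24]{W} B. Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.

\bibitem[ZK93]{ZK} S. K. Zavriev and F. V. Kostyuk, \emph{Heavy-ball method in nonconvex optimization problems}, Comput. Math. Model. 4 (1993).

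\end{thebibliography}
\end{document}
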